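# Identifying DBW∩DCW in the limit with $q$ membership queries takes $(1/4+o(1))\,n^2/\log q$ symbols of positive data

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Angluin [3] gave a polynomial time algorithm, $\mathrm{ID}^\omega$, that identifies every language in $\mathrm{DBW}\cap\mathrm{DCW}$ from positive examples and membership queries. For a target with $n$ states, she bounded the size of a characteristic sample by $O(n^3)$. The learner has two sources of information, and it is natural to ask at what rate one can replace the other. How many symbols of positive data are needed by a learner that may ask $q$ queries?

We show that the answer is $(1/4+o(1))\,n^2/\log q$ whenever $q$ is superpolynomial and subexponential in $n$. Here the base of the logarithm is the size of the alphabet. For polynomial time algorithms the answer is $\Theta(n^2/\log n)$. The lower bounds hold even for safety languages, and even if restricted subset queries are allowed.

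In Section 4 we reduce the known $n^2$ bound on the size of an example distinguishing two states [3, 12] to $2n-3$. It follows that the representative samples used by $\mathrm{ID}^\omega$ have optimal size $\Theta(n^2)$. In Appendix A we show that every regular ω-language can be identified in polynomial time from $O(n^2)$ symbols of positive data, where $n$ is the size of its smallest deterministic parity automaton. This is within a logarithmic factor of the lower bound.

The closest earlier trade-off is that of Balcázar, Díaz, Gavaldà and Watanabe [5], who exchange equivalence queries for membership queries in learning DFAs. We borrow their idea of trying all short extensions of known strings. Their measure counts counterexamples, whereas ours charges for every symbol, and most of our work goes into controlling the total length of the examples. For $\mathrm{DBW}\cap\mathrm{DCW}$, the query bounds of Maler and Pnueli [12] were improved by Alluwayma, Li, Schewe and Tang [1], in a model with equivalence queries. Characteristic samples of positive and negative examples for ω-automata are studied in [4, 6]. We know of no earlier improvement of the cubic bound of [3], and of no lower bound for it.

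## 2 Preliminaries

We fix an alphabet $\Sigma$ containing two symbols $a$ and $b$. Logarithms are to base $|\Sigma|$, and implied constants may depend on $\Sigma$. A **lasso** is a pair $(u,v)$ of finite strings with $v$ nonempty. It represents $uv^\omega$ and has size $|u|+|v|$.

A **transition graph** $(Q,p_0,\delta)$ consists of a finite set of states, an initial state and a function $\delta:Q\times\Sigma\to Q$. A DBW automaton $M$ adds a set $F\subseteq Q$, and accepts the ω-words whose runs visit $F$ infinitely often. A DCW automaton accepts those whose runs visit $F$ finitely often. We write $M(x)$ for $\delta(p_0,x)$. The **language of a state** is the set of words accepted from it. A state is **dead** if its language is empty, and **live** otherwise. A word **distinguishes** two states if it is accepted from exactly one of them.

A **component** is a maximal strongly connected set of states that contains a cycle. States in no component are **transient**. Every run eventually remains in one component, and we say that it **ends** there.

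A **homomorphism** from $M$ onto a transition graph $H$ is a surjection $\pi$ on states that preserves the initial state and the transitions. It maps each component $C$ of $M$ into a component of $H$, which we call the component **under** $C$. We say that $\pi$ **respects** a nonempty string $v$ if $v^\omega$ does not distinguish any two states with the same image.

### 2.1 The class DBW∩DCW

A DBW automaton is **weak** if each component is either contained in $F$ or disjoint from $F$. The component is called accepting or rejecting accordingly. We use the following facts [12, 3].

Weak automata recognize exactly the languages in $\mathrm{DBW}\cap\mathrm{DCW}$. Each such language $L$ has a canonical weak recognizer $M_L$, in which all states are reachable, distinct states have distinct languages, and no transient state is in $F$. Its number of states, $\mathit{size}(L)$, is the minimum over all deterministic automata for $L$. In particular, $M_L$ has at most one dead state, which is a sink.

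### 2.2 Positive data and queries

A **sample** of $L$ is a finite set of lassos representing words of $L$. Its size is the sum of their sizes. A learning algorithm $A$ is deterministic. It receives a sample $S$ of the target $L$, asks queries, and outputs an automaton $A(S)$. A **membership query** asks whether a lasso represents a word of $L$. A **restricted subset query** asks whether the language of a given automaton is contained in $L$. Both are answered only by "yes" or "no".

A sample $S_L$ of $L$ is **characteristic** for $A$ if $A(S_L)$ recognizes $L$ and $A(S)=A(S_L)$ for every sample $S\supseteq S_L$ of $L$. An algorithm with a characteristic sample for every language in a class identifies the class in the limit. As in [3], which adapts [7], it does so **with polynomial time and data** if its running time is polynomial in $\mathit{size}(S)$ and $\mathit{size}(L)$, and the characteristic samples have size polynomial in $\mathit{size}(L)$.

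Let $D(n,q)$ be the least $d$ for which some algorithm identifying $\mathrm{DBW}\cap\mathrm{DCW}$ from positive data and membership queries has the following property. Every language of size at most $n$ has a characteristic sample of size at most $d$, on which the algorithm asks at most $q$ queries.

## 3 Optimal data for DBW∩DCW

The main results are the following.

**Theorem 1.** *If $q=q(n)$ satisfies $\log n=o(\log q)$ and $\log q=o(n)$, then*
$$D(n,q)=\Big(\frac14+o(1)\Big)\frac{n^2}{\log q}.$$

**Theorem 2.** *Some polynomial time algorithm identifies $\mathrm{DBW}\cap\mathrm{DCW}$ from positive data and membership queries with characteristic samples of size $O(n^2/\log n)$ for languages of size at most $n$. Every algorithm that identifies the class with polynomial time and data needs characteristic samples of size $\Omega(n^2/\log n)$.*

A membership query is a restricted subset query about a single word, and our lower bounds allow both kinds of query. Hence both theorems also hold for restricted subset queries.

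We first describe an algorithm, then construct a small sample for it, and then prove the lower bound.

### 3.1 The algorithm

The first lemma uses a familiar argument about bottom components; compare the proof of Theorem 4.6 in [11].

**Lemma 3.** *Let $\pi$ be a homomorphism from a weak automaton $M$ onto $H$. Let $p,p'$ be states whose images lie in the same component $J$ of $H$. Let $v,v'$ be nonempty strings labeling closed paths of $H$ at $\pi(p),\pi(p')$, respectively. If $\pi$ respects $v$ and $v'$, then $v^\omega$ is accepted from $p$ if and only if $(v')^\omega$ is accepted from $p'$.*

*Proof.* Consider the subgraph of $M$ induced by $\pi^{-1}(J)$. Each of its states has a successor in it. It therefore contains a nonempty strongly connected set $B$, with a cycle, that no transition of the subgraph leaves.

If $r\in B$, every path inside $J$ starting at $\pi(r)$ lifts to a path from $r$ inside $\pi^{-1}(J)$, and hence inside $B$. Thus $\pi(B)=J$. Choose $r,r'\in B$ with $\pi(r)=\pi(p)$ and $\pi(r')=\pi(p')$. The runs on $v^\omega$ from $r$ and on $(v')^\omega$ from $r'$ both stay in $B$. Since $M$ is weak, both accept or both reject. Since $\pi$ respects $v$ and $v'$, we may replace $r,r'$ by $p,p'$. $\square$

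We use the refinement procedure of [2]. For a finite set $E$ of lassos and a string $x$, let $\mathit{row}(x)$ record, for each $(u,v)\in E$, whether $xuv^\omega\in L$. Let $P$ be a finite set of strings containing $\varepsilon$.

**Refine**$(P,E)$. While there are $x,x'\in P$, $\sigma\in\Sigma$ and $(u,v)\in E$ such that $\mathit{row}(x)=\mathit{row}(x')$ but $\mathit{row}(x\sigma)$ and $\mathit{row}(x'\sigma)$ differ at $(u,v)$, add $(\sigma u,v)$ to $E$. If afterwards some $\mathit{row}(x\sigma)$ with $x\in P$ is not the row of a member of $P$, fail. Otherwise return the transition graph $H$ whose states are the rows of members of $P$, with initial state $\mathit{row}(\varepsilon)$ and transitions $\delta_H(\mathit{row}(x),\sigma)=\mathit{row}(x\sigma)$.

Each addition to $E$ increases the number of distinct rows of members of $P$. Suppose $M$ is a deterministic automaton for $L$ and every state of $M$ is reached by a string in $P$. Then Refine does not fail, and $M(x)\mapsto\mathit{row}(x)$ is a homomorphism onto $H$.

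For each integer $k\ge1$ we now define an algorithm $A_k$. Given $S$, let $X$ consist of $\varepsilon$ and all prefixes of the strings $uv$ with $(u,v)\in S$. Let
$$P=\{xy: x\in X,\ |y|\le k+1\}.$$
This set is prefix-closed. Initially $E=\emptyset$. To **give up** is to output the one-state automaton for the empty language.

1. Run Refine$(P,E)$ to obtain $H$. Give up if it fails.
2. Call a lasso $(x,v)$ a **test** if $xv\in P$ and $\mathit{row}(x)=\mathit{row}(xv)$. Then $v$ labels a closed path of $H$ at $\mathit{row}(x)$, and we assign the test to the component containing this path. Its **value** is the answer to the membership query $(x,v)$.
3. If two tests $(x,v)$ and $(x',v')$ have the same component and different values, add $(\varepsilon,v)$ and $(\varepsilon,v')$ to $E$. Return to step 1 if this increases the number of rows of members of $P$, and give up if it does not.
4. If there are no such tests, let $F$ be the union of the components having a test with value "yes". Output $H$ with accepting set $F$, numbering the states in the length-lex order of their least access strings.

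Conflicts like those in step 3 also arise in [12, 1], where they are resolved by pumping. Here it will suffice to add the two periods themselves.

Say that $P$ **covers** $M_L$ if the following conditions hold.

- **(C1)** Every state is $M_L(x)$ for some $x\in P$.
- **(C2)** For every component $C$ there is a lasso $(x,v)$ with $xv\in P$ and $M_L(x)=M_L(xv)\in C$.

**Lemma 4.** *Let $n=\mathit{size}(L)$ and $s=\mathit{size}(S)$. Algorithm $A_k$ asks $O(|\Sigma|^k(s+1)(n+s+k))$ membership queries and runs in time polynomial in $|\Sigma|^k$, $n$ and $s$. If $P$ covers $M_L$, its output is $M_L$, numbered as in step 4.*

*Proof.* We have $|P|\le(s+1)|\Sigma|^{k+2}$, and the strings in $P$ have length at most $s+k+1$. There are at most $n$ distinct rows. Hence step 1 is executed at most $n$ times, and $|E|\le2n$. If answers are remembered, the rows require at most $2n(|\Sigma|+1)|P|$ queries and the tests at most $(s+k+1)|P|$. The resource bounds follow.

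Suppose $P$ covers $M_L$. By (C1), step 1 always succeeds and gives a homomorphism $\pi$ from $M_L$ onto $H$. If the addition in step 3 did not increase the number of rows, then by (C1) $\pi$ would respect $v$ and $v'$. Lemma 3, applied to $M_L(x)$ and $M_L(x')$, would show that the two tests have the same value. So the algorithm never gives up, and it reaches step 4.

Let $C$ be a component of $M_L$. The lasso supplied by (C2) is a test for the component under $C$, and its value is "yes" exactly when $C$ is accepting. All tests of that component have this same value. Thus $C$ is accepting if and only if the component under it is, and so the output recognizes $L$. It therefore has at least $n$ states, and $\pi$ is an isomorphism. Neither automaton has an accepting transient state, so the accepting sets correspond as well. $\square$

### 3.2 A small characteristic sample

We need accepted runs, of small total length, that pass close to every state and to a cycle of every component. The constant $1/4$ arises much as it does in the classical bound of about $n^2/4$ on the length of a closed spanning walk in a strongly connected digraph. Closed walks that pass within distance one of every vertex are known as watchman's walks [8].

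**Lemma 5.** *Let $L\in\mathrm{DBW}\cap\mathrm{DCW}$ have size $n$, and let $k\ge1$. There is a sample of $L$ of size at most $n^2/(4k)+3n$ for which $P$ covers $M_L$.*

*Proof.* If $L$ is empty, the empty sample works. Assume it is not. We prove the bound
$$\frac{(n+k)^2}{4k}+2n. \tag{1}$$
This implies the lemma for $k\le n$. For $k>n$ we use the sample constructed for $k=n$, which has size at most $3n$.

*Blocks.* Choose a simple cycle in each component of live states, and call its set of states a **cyclic block**. Every other live state forms a block by itself. A cyclic block in an accepting component is an **accepting block**. The **weight** $\mathit{wt}(B)$ of a block is its number of states. The weight of a set of blocks is the sum of their weights, so all the blocks together have weight $W\le n$.

Let $G$ be the directed graph on the blocks with an edge from $B$ to $B'\ne B$ whenever some transition leads from $B$ to $B'$. The **root** is the block of the initial state. Every block lies on a walk from the root to an accepting block. The **cost** of a walk $B_0,\dots,B_j$ is $\mathit{wt}(B_1)+\dots+\mathit{wt}(B_j)$. For a set $Z$ of blocks, $\mathit{dist}(Z,B)$ is the least cost of a walk from a member of $Z$ to $B$.

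*Pieces.* A **piece** is a simple cycle of $G$, or a simple path from the root to an accepting block. Such a path may consist of a single block. Two pieces are adjacent if they share a block. The **support** of a family of pieces is the set of blocks lying on them. Fix a path piece $T_0$. Call a family **adequate** if it contains $T_0$, is connected under adjacency, and has a support $Z$ with $\mathit{dist}(Z,B)<k$ for every block $B$.

An adequate family exists. Indeed, repeatedly cutting simple cycles out of a walk from the root to an accepting block decomposes it into a connected family containing a path piece. Do this for a walk through each block, and note that all path pieces share the root.

Let $\mathcal F$ be an adequate family that is minimal under inclusion, and let $Z$ be its support. We claim that
$$\sum_{T\in\mathcal F}\mathit{wt}(T)\le n+\frac{(n+k)^2}{4k}. \tag{2}$$

Let $\mu$ be the largest number of pieces of $\mathcal F$ through one block. These pieces are pairwise adjacent, so the adjacency graph of $\mathcal F$ has a spanning tree with a vertex of degree at least $\mu-1$. That tree has at least $\mu-1$ leaves. Hence there are $m=\max(\mu-2,0)$ distinct pieces $T_1,\dots,T_m$, other than $T_0$, such that each family $\mathcal F\setminus\{T_i\}$ is connected. Let $Z_i$ be the support of $\mathcal F\setminus\{T_i\}$.

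By minimality there is a block $Y_i$ with $\mathit{dist}(Z_i,Y_i)\ge k$. Since $\mathcal F$ is adequate, there is a simple path $\gamma_i$ of cost less than $k$ from a block of $T_i$ to $Y_i$.

The piece $T_i$ contains a block of $Z_i$ from which all of $T_i$ is reachable along $T_i$. For a path piece this is the root, and for a cycle it is any block shared with another piece. So there is a simple path from $Z_i$ to $Y_i$ that uses only blocks of $T_i$ and $\gamma_i$. Its cost is at least $k$. Let $R_i$ be the set of blocks in its shortest final segment of weight at least $k$. From every block of $R_i$ one can reach $Y_i$ at cost less than $k$. Therefore
$$R_i\cap Z_i=\emptyset.$$

The sets $R_i$ are pairwise disjoint. To see this, suppose $B\in R_i\cap R_j$ with $i\ne j$. The blocks of $T_i$ are in $Z_j$ and those of $T_j$ are in $Z_i$, so $B$ lies on neither piece. It must then lie on both $\gamma_i$ and $\gamma_j$. By symmetry, assume that $\gamma_j$ reaches $B$ at no greater cost than $\gamma_i$ does. Following $\gamma_j$ to $B$ and then $\gamma_i$ gives a walk from $Z_i$ to $Y_i$ of cost less than $k$, a contradiction.

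Thus $R_1\cup\dots\cup R_m$ has weight at least $(\mu-2)k$, and each of its blocks lies on at most one piece of $\mathcal F$. Every other block lies on at most $\mu$ pieces. Hence
$$\sum_{T\in\mathcal F}\mathit{wt}(T)\le W+(\mu-1)\big(W-(\mu-2)k\big)\le n+\frac{z(n+k-z)}{k},$$
where $z=(\mu-1)k$. Since $z(n+k-z)\le(n+k)^2/4$, this proves (2).

*The sample.* Regard the path pieces of $\mathcal F$ as walks. Since $\mathcal F$ is connected, its cycles can be spliced into these walks one at a time, each at a block that has already been visited. We obtain walks from the root to accepting blocks which together visit all of $Z$. Their total weight, counting blocks with multiplicity, is the sum in (2).

Realize each walk by a path of $M_L$ from the initial state. To do so, choose a transition for each edge, and inside a cyclic block follow its cycle from the state of entry to the state of exit. Each visit to a block $B$, other than the final visit of the walk, uses at most $\mathit{wt}(B)$ symbols, including the exit transition. Let $u$ be the label of the path up to the start of the final visit. Let $v$ be the label of one turn of the final block's cycle, read from the state of entry. Then $uv^\omega\in L$, and $|u|+|v|$ is at most the weight of the walk.

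Finally, for each cyclic block in $Z$, choose one visit to it and insert a full turn of its cycle into the corresponding $u$. This adds at most $n$ symbols in total. The resulting sample satisfies (1).

*Covering.* Every state in a block of $Z$ is reached by a string in $X$. The inserted turns give (C2) for the components whose cyclic blocks are in $Z$.

Any other block $B$ is reached from $Z$ at cost at most $k-1$. It is therefore entered by a string $xy$ with $x\in X$ and
$$|y|\le 1+\big(k-1-\mathit{wt}(B)\big)=k-\mathit{wt}(B).$$
So each state of $B$ is reached by extending $x$ by at most $k-1$ symbols. If $B$ is cyclic, a full turn is completed within $k$ symbols.

The dead state, if there is one, is a successor of a live state. It is reached by an extension of at most $k$ symbols, and one more symbol traverses a loop on it. This proves (C1) and (C2). $\square$

Enlarging $S$ or $k$ can only enlarge $P$. By Lemma 4, the sample of Lemma 5 is therefore characteristic for $A_{k'}$ for every $k'\ge k$, with the same output for all such $k'$.

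### 3.3 The lower bound

We use the password languages familiar from [13, 2], with many passwords placed behind a long common prefix. The proof must allow for the possibility that the choice of examples, or of their representations, conveys information about passwords that do not occur in the sample.

Let $h,m,t,\ell$ be positive integers, and let $x_1,\dots,x_m$ be distinct strings of length $t$. For $\mathbf z=(z_1,\dots,z_m)\in(\Sigma^\ell)^m$, define
$$L_{\mathbf z}=\{a^hx_iz_i\,b\,a^\omega:1\le i\le m\}.$$
These are distinct safety languages. Each has size at most $h+m(t+\ell)+3$: take a state for each prefix of a string $a^hx_iz_i$, a state for the final $a$-loop, and a dead state.

**Lemma 6.** *Let $A$ use membership and restricted subset queries. Suppose that every $L_{\mathbf z}$ has a sample $S_{\mathbf z}$ of size at most $d$ on which $A$ asks at most $q$ queries and outputs an automaton for $L_{\mathbf z}$. If $\Delta=\ell-\log(q+1)$ is positive, then*
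$$d\ge\frac{hm\Delta}{\Delta+\log(md^2+1)}.$$

*Proof.* Put $e=\lfloor d/h\rfloor$. The claim is immediate if $e\ge m$, so assume $e<m$. In any lasso $(u,v)$ for a word of $L_{\mathbf z}$, the last $b$ lies in $u$. Hence $|u|>h$, and $S_{\mathbf z}$ has at most $e$ elements. We describe $\mathbf z$ by a record in three parts.

The first part is the set of triples $(i,|u|,|v|)$ for $(u,v)\in S_{\mathbf z}$, where $i$ is the index of the word represented. There are at most $(md^2+1)^e$ possibilities.

Extend the set of indices in these triples to a set $I$ of exactly $e$ indices, by adding the least unused ones. The second part lists $z_i$ for $i\in I$. There are $|\Sigma|^{\ell e}$ possibilities. The first two parts determine $S_{\mathbf z}$.

Every query of $A$ asks whether some set $K$ is contained in $L_{\mathbf z}$. During the run on $S_{\mathbf z}$, maintain a set $N$ of known words. Initially it consists of the $e$ words with indices in $I$, and after each answer "yes" we add $K$ to it. Call a query **surprising** if it is answered "yes" although $K\not\subseteq N$ when it is asked. Each surprising query enlarges $N\subseteq L_{\mathbf z}$, so there are at most $m-e$ of them. The third part lists their positions in the run. There are at most $(q+1)^{m-e}$ possibilities.

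A query is answered "yes" exactly when $K\subseteq N$ or its position is listed. So the record determines each query and answer in turn, then the output, and then $\mathbf z$. Therefore
$$|\Sigma|^{\ell m}\le(md^2+1)^e\,|\Sigma|^{\ell e}\,(q+1)^{m-e}.$$
Taking logarithms gives $(m-e)\Delta\le e\log(md^2+1)$. The lemma follows by solving for $e$ and using $d\ge he$. $\square$

### 3.4 Proofs of the theorems

We first choose the parameters in Lemma 6. Suppose $q\ge n$ and $\log q=o(n)$. Put
$$\lambda=\log(q+1),\qquad \eta=\sqrt{(\log n)/\lambda}\le1,$$
$$\ell=\lceil(1+\eta)\lambda\rceil,\qquad t=\lceil\log n\rceil,\qquad h=\lfloor n/2\rfloor-3,\qquad m=\Big\lfloor\frac{n}{2(t+\ell)}\Big\rfloor.$$
For large $n$, every $L_{\mathbf z}$ has size at most $n$. Moreover $t+\ell\le(1+4\eta)\lambda$, $\Delta\ge\eta\lambda$, and $m$ tends to infinity. In proving a lower bound on $d$ we may assume $d\le n^2$, and then $\log(md^2+1)\le5\log n=5\eta^2\lambda$. Lemma 6 gives
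$$d\ge\frac{1-o(1)}{(1+4\eta)(1+5\eta)}\cdot\frac{n^2}{4\lambda}. \tag{3}$$

*Proof of Theorem 1.* Here $\eta$ tends to $0$, so (3) gives the lower bound.

For the upper bound take $k=\lfloor\log q-5\log n\rfloor$. For large $n$ we have $1\le k\le n$. By Lemmas 4 and 5, every language of size at most $n$ has a characteristic sample for $A_k$ of size at most
$$\frac{n^2}{4k}+3n=\Big(\frac14+o(1)\Big)\frac{n^2}{\log q}.$$
On this sample $A_k$ asks $O(|\Sigma|^kn^4)=O(q/n)$ queries, which is at most $q$ for large $n$. $\square$

*Proof of Theorem 2.* On a sample of size $s$, run $A_k$ with $k=1+\lfloor\log(s+1)\rfloor$. By Lemma 4 this takes polynomial time. The empty language is identified from its only sample.

For a nonempty $L$ of size $n$, take the sample of Lemma 5 with $k_0=1+\lfloor\log(n+1)\rfloor$. If its size is less than $n$, choose one of its lassos $(u,v)$ and add a lasso $(uv^i,v)$ of size between $n$ and $2n$. On every sample containing the result, the algorithm uses some $k\ge k_0$ and outputs $M_L$. This characteristic sample has size $O(n^2/\log n)$.

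Conversely, consider an algorithm with polynomial time and data. There is a constant $c\ge1$ such that, for large $n$, it asks at most $n^c$ queries on its characteristic samples for languages of size at most $n$. Apply (3) with $q=n^c$. $\square$

## 4 Representative samples

Lemma 3 also gives an analogue of Moore's bound [13] for distinguishing the states of a DFA. It replaces the bound $n^2$ in Lemma 3 of [3] by a linear one. A different reduction of weak automata to DFAs underlies Löding's minimization algorithm [10].

**Theorem 7.** *Let $L\in\mathrm{DBW}\cap\mathrm{DCW}$ have size $n\ge2$. Any two distinct states of $M_L$ are distinguished by a word $uv^\omega$ with $|u|\le n-2$ and $|v|\le n-1$.*

*Proof.* In each component $C$, choose a state $p_C$ and the label $v_C$ of a simple cycle at $p_C$. Since $n\ge2$, there are both accepting and rejecting components, so $|v_C|\le n-1$. Write $p\approx_i p'$ if no word $uv_C^\omega$, with $|u|\le i$ and $C$ any component, distinguishes $p$ from $p'$. Let $\approx$ be the intersection of these relations.

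The relation $\approx$ is compatible with the transitions, and its quotient map $\pi$ respects every $v_C$. Apply Lemma 3 to $p_C$ and $p_{C'}$. It shows that if $C$ and $C'$ have the same component under them, then both are accepting or both are rejecting. If $p\approx p'$, the runs from $p$ and $p'$ on any word have the same image, so they end in two such components. Thus $p$ and $p'$ have the same language, and $\approx$ is equality.

Now $p\approx_{i+1}p'$ holds exactly when $p\approx_0p'$ and $\delta(p,\sigma)\approx_i\delta(p',\sigma)$ for all $\sigma$. So the relations become strictly finer until they reach $\approx$. The relation $\approx_0$ has at least two classes, since otherwise every $\approx_i$ would have just one. Hence $\approx_{n-2}$ is equality. $\square$

Following [3], a sample of $L$ is **representative** if any two distinct states of $M_L$ are distinguished by a word $u'v^\omega$, where $(u,v)$ is in the sample and $u'$ is a suffix of $u$. The characteristic samples for $\mathrm{ID}^\omega$ in [3] are of this kind. They can be made quadratic, but they cannot attain the bound of Theorem 2.

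**Corollary 8.** *Every language of size $n$ in $\mathrm{DBW}\cap\mathrm{DCW}$ has a representative sample of size less than $3n^2$. There are safety languages for which size $\Omega(n^2)$ is necessary.*

*Proof.* At most $n-1$ lassos from Theorem 7 suffice to separate all the states, since each can be chosen to split a remaining class. Each is accepted from some state. Prefixing a shortest access string for that state gives a positive example of size less than $3n$.

For the lower bound, let $m=|\Sigma|^t$ and $L=\{a^mxxba^\omega:x\in\Sigma^t\}$. This language has size $O(m)$. After the initial $a^m$, an automaton need only remember a prefix of the first $x$, and then the unread suffix of the second. The state reached by $a^mx$ has language $\{xba^\omega\}$. To separate these $m$ states, at least $m-1$ of the words $xba^\omega$ must occur as suffixes of examples. Each example has only one such suffix, and has size greater than $m$. $\square$

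Weakness is essential for a linear bound on distinguishing lassos. Over $\{a,b\}$, call the number of $a$'s between two consecutive $b$'s a gap. Let $L_1$ require infinitely many gaps divisible by $j$. Let $L_2$ require, in addition, infinitely many gaps that are not positive multiples of $j+1$. Both have DBW automata with $O(j)$ states, since an automaton for $L_2$ can wait for the two kinds of gap alternately. The languages differ, but every word on which they differ has infinitely many gaps that are positive multiples of $j(j+1)$.

## A Appendix: Quadratic data for all regular ω-languages

A deterministic parity automaton (DPW) is a transition graph with a natural number, its priority, assigned to each state. A run accepts if the least priority it visits infinitely often is even. These automata recognize all regular ω-languages. In this appendix, hypotheses are DPW automata and $\mathit{size}(L)$ is the least number of states of a DPW for $L$. On $\mathrm{DBW}\cap\mathrm{DCW}$ this agrees with the earlier definition.

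The example at the end of Section 4 shows that a single distinguishing lasso may now need quadratic size. Nevertheless, quadratic size suffices for an entire characteristic sample.

**Theorem 9.** *Some polynomial time algorithm identifies the regular ω-languages in the limit from positive data and membership queries, with characteristic samples of size $O(n^2)$ for languages of size $n$.*

Unlike the algorithm of Section 3, this one reads coded information from its examples. Such collusion between teacher and learner is a known device in models of teaching (see [9]), and the definition in [3] permits it. The difficulty here is the size bound. An automaton takes $O(n\log n)$ bits to write down, and a positive example may need $\Omega(n)$ symbols for each bit it carries. We therefore encode only part of the automaton and recover the rest by queries. We do not know whether the logarithmic gap between Theorems 2 and 9 can be closed.

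We use the fact that equivalence of two DPW automata can be decided in polynomial time, and that a lasso on which they differ can be found in polynomial time if one exists [4].

### A.1 Completing a sketch

A **class** of an automaton is a component or a single transient state. Let $M$ be a DPW with all states reachable. A **sketch** of $M$ retains all states and priorities, all transitions inside components, and exactly one transition entering each class other than the initial one. It is a partial automaton with the same classes as $M$, and all its states are reachable.

**Lemma 10.** *There is a deterministic polynomial time procedure that takes a partial DPW $N$ with all states reachable, asks membership queries about $L$, and either fails or returns a DPW. If $N$ is a sketch of a DPW for $L$, it returns a DPW for $L$.*

*Proof.* For states $p,p'$ in components of $N$, a **witness** is a word whose runs from $p$ and $p'$ remain in their respective components, with exactly one of them accepting. A lasso witness can be found in polynomial time whenever a witness exists. To find it, form the product of the two components, and send all missing transitions to a rejecting sink. Then test the equivalence of the two automata that take their priorities from the first and from the second coordinate.

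Let $E$ contain one witness for each pair that has one. Let $x_p$ be the length-lex least access string of $p$ in $N$, and let $P$ be the set of these strings. Run Refine$(P,E)$, and fail if it fails. It makes fewer than $|P|$ additions to $E$.

Next, process the classes of $N$ one at a time. An unprocessed class $C$ is **ready** if the following conditions hold.

- Every transition of $N$ leaving $C$ enters a processed class.
- For every missing transition $(p,\sigma)$ with $p\in C$, some state $p'$ in a processed class has $\mathit{row}(x_{p'})=\mathit{row}(x_p\sigma)$.

Process the first ready class by sending each missing transition to the first such $p'$. Fail if unprocessed classes remain and none is ready. Otherwise return the completed automaton $M'$.

Suppose $N$ is a sketch of a DPW $M$ for $L$. Then Refine succeeds and gives a homomorphism $\pi$ on $M$. States with the same image have the same language. Otherwise, take a word that distinguishes two of them, and advance the two runs until both have entered their final components. The states so reached still have the same image. They also have a witness, so a member of $E$ distinguishes them, a contradiction.

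Among the unprocessed classes there is always one from which no other is reachable in $M$, and it is ready. So the procedure returns some $M'$. Each transition of $M'$ leads to a state that has the same language in $M$ as the target of the corresponding transition of $M$. By induction on $u$, the language in $M$ of the state $M'(u)$ is $\{w:uw\in L\}$.

Every transition of $M'$ between classes, including every added transition, leads to a class processed earlier. So a run of $M'$ eventually uses only transitions inside a component of $N$. From then on it is also a run of $M$. Hence $M'$ recognizes $L$. $\square$

### A.2 Encoding a sketch

Let $M$ be a minimum DPW for $L$, with $n\ge2$ states. All its states are reachable, and it has at most one dead state. For a component $C$, let $\beta(C)$ be the number of transitions inside $C$, minus $|C|$, plus one. Then $\beta(C)=1$ exactly when $C$ is a simple cycle. Call $C$ **branching** if its states are live and $\beta(C)\ge2$.

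**Lemma 11.** *There is a fixed binary encoding, decodable in polynomial time, with the following property. After a change of priorities that preserves the acceptance of every run, any sketch of $M$ has a code of length*
$$O\Big(n+\log n\sum_{C\text{ branching}}\beta(C)\Big). \tag{4}$$

*Proof.* Fix a component $C$ and consider only the transitions inside it. Call one **forced** if it is the only one leaving its source and the only one entering its target. The sum over $C$ of outdegree minus one is $\beta(C)-1$, and the same holds for indegree. So at most $4(\beta(C)-1)$ transitions are not forced.

If $C$ is a simple cycle, regard it as one group. Otherwise the forced transitions divide $C$ into paths, which we take as the groups. The last state of each path has an outgoing transition that is not forced. In either case there are at most $4\beta(C)$ groups. A run ending in $C$ visits either all or none of the states of a group infinitely often.

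In each group, mark one state of least priority. Renumber the priorities of the marked states of $C$ to be less than $2|C|$, preserving order and parity. Give every unmarked state of $M$ the priority $2n$. This preserves acceptance.

Now take a spanning tree of the sketch, directed away from the initial state. It contains all the transitions between classes, and omits exactly $\beta(C)$ transitions inside each component $C$. List the states in breadth-first order. For each state, record whether it is marked. For each state and symbol, record whether the transition is missing, a tree edge into a new class, a tree edge within a class, or a non-tree edge. These $O(n)$ bits determine the tree and the classes.

Then give the target of each non-tree edge by its index within its class, and give the priorities of the marked states. This takes $O(\beta(C)\log(2|C|))$ bits for $C$. The simple cycles and the dead state contribute $O(n)$ in total, which gives (4). $\square$

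### A.3 Carrying a code in one example

Say that a string $u$ **carries** a bit string $\xi$ if it has a factor
$$y_0y_1\cdots y_{g-1}\;y_{i_1}y_{i_2}\cdots y_{i_r},$$
where $g=2^j\ge2$, the strings $y_0,\dots,y_{g-1}$ are distinct and of equal length, and $\xi$ is a prefix of the concatenated $j$-bit numerals of $i_1,\dots,i_r$. A carried string is determined by the starting position, the common length, $j$ and $|\xi|$. So all strings carried by $u$ can be listed in time polynomial in $|u|$.

**Lemma 12.** *Suppose $M$ has a branching component. For every bit string $\xi$ of length at most (4), there is a lasso $(u,v)$ of size $O(n^2)$ such that $uv^\omega\in L$ and $u$ carries $\xi$.*

*Proof.* Let $p$ be a state of a component $C$, and take a spanning tree of $C$ directed away from $p$. For each of the $\beta(C)$ non-tree transitions inside $C$, follow the tree to its source, take the transition, and return to $p$ by a shortest path. This gives $\beta(C)$ distinct strings of length less than $2|C|$, each of which returns to $p$ for the first time at its end. None is a prefix of another, so different sequences of them have different concatenations.

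Suppose first that some branching component has $\beta(C)\ge3\sqrt n$. The $\beta(C)^3$ concatenations of three of its strings have length at most $6n$. At least $\beta(C)^3/(6n)\ge4\sqrt n$ of them therefore have the same length. Choose $g$ of these as the $y_i$, where $g$ is a power of two between $2\sqrt n$ and $4\sqrt n$. Each $y_i$ carries $\Omega(\log n)$ bits, and (4) is $O(n\log n)$. So $\xi$ is carried by a concatenation of $O(n)$ of them, of length $O(n^2)$.

Otherwise, let $C$ be a branching component with the fewest states, say $c$. There are at most $n/c$ branching components, so (4) is $O(n+(n/c)\sqrt n\log n)$. Take two of the strings constructed for $C$, say $y$ and $z$, and put $y_0=yz$ and $y_1=zy$. These are distinct and have equal length less than $4c$. So $\xi$ is carried by a concatenation of length $O(cn+n^{3/2}\log n)=O(n^2)$.

In both cases the concatenation labels a closed path at a live state $p$. Precede it by a shortest access string for $p$. Follow it by a shortest path to an accepting simple cycle, and take that cycle as the period. Such a cycle exists because $p$ is live: among the states that an accepting run from $p$ visits infinitely often, take a simple cycle through one of least priority. These additions have size $O(n)$. $\square$

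### A.4 The algorithm

*Proof of Theorem 9.* Given $S$, form a list of candidates. The first is the output of the algorithm of Theorem 2. That algorithm always outputs a weak automaton. Its time bound holds for every regular target, because the analysis uses only that there are at most $n$ distinct rows.

Next, go through the bit strings carried by the strings $u$ with $(u,v)\in S$, in length-lex order. For each one that is a well-formed code, run the procedure of Lemma 10, and append its result if it does not fail.

For every two inequivalent candidates, find a lasso on which they differ, ask a membership query, and strike out the candidate that is wrong. Output the first remaining candidate, or give up if none remains. All this takes polynomial time. If some candidate recognizes $L$, then exactly the correct candidates remain, so the output is the first correct one.

If $L\in\mathrm{DBW}\cap\mathrm{DCW}$, the sample of Theorem 2 is therefore characteristic.

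Suppose $L\notin\mathrm{DBW}\cap\mathrm{DCW}$. Then the first candidate is never correct. Also, a minimum DPW for $L$ has a branching component. Otherwise each of its components would be a simple cycle or the dead state, so acceptance would depend only on the component in which a run ends, and $L$ would have a weak recognizer.

Let $\xi_L$ be the length-lex least code on which the procedure of Lemma 10 returns an automaton for $L$. This code and the returned automaton depend only on $L$. By Lemmas 10 and 11, $\xi_L$ exists and has length at most (4). By Lemma 12 it is carried by one positive example of size $O(n^2)$. On every sample of $L$ containing this example, the first correct candidate is the one obtained from $\xi_L$. So this single example is a characteristic sample. $\square$
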